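# Counting linear solves for discrete Bingham flows: a semi-exact method with local viscosity and two lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Bingham flow discretized on a quasi-uniform mesh of $m$ cells, a primal-dual gap $\varepsilon$ can be reached with $O(\varepsilon^{-1/2})$ linear solves by accelerated duality methods, or with about $m^{1/2}$ solves by interior point methods. We construct a semi-exact method with a space dependent viscosity that needs $(m/\varepsilon)^{1/5}$ solves, up to logarithms, when $m^{-3/2}\le\varepsilon\le m^{-2/3}$. This holds in any dimension, with or without incompressibility, and uniformly in the zero order coefficient. In the plane, a gap $h^2$ then costs $h^{-4/5}$ solves instead of $h^{-1}$. The exponent is optimal among deterministic methods that apply to an arbitrary space of strain rates and access it only through linear solves. We also consider plane flows with smooth forces on standard finite element spaces. We show that from suitable initial stresses, the earlier semi-exact iteration, FISTA\* and the augmented Lagrangian method can need $\varepsilon^{-1/2+\theta}$ iterations, for any $\theta>0$.

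**2020 Mathematics Subject Classification.** 65K15, 76A05, 90C25, 90C60.

**Keywords.** Viscoplastic materials, semi-exact method, local viscosity, iteration complexity, lower bounds.

## 1. Introduction

We consider the viscoplastic problem
$$\alpha u-\operatorname{div}\sigma=f,\qquad \sigma\in\partial F(Du)\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{1.1}$$
and its incompressible version. Here $\Omega\subset\mathbb R^N$ is bounded, $Du$ is the symmetric gradient, and $\sigma$ takes values in the space $\mathcal S_N$ of symmetric matrices. The coefficient $\alpha\ge0$ vanishes for a steady flow, and is the inverse of the time step for a transient one. We take the Bingham law with positive viscosity and yield stress. After a change of units,
$$F(\gamma)=|\gamma|+\tfrac12|\gamma|^2,\qquad |\Omega|=1. \tag{1.2}$$

Implicit methods reduce (1.1) to a sequence of linear problems of Laplace or Stokes type. We ask how many such problems must be solved to reach a primal-dual gap $\varepsilon$ on a mesh of size $h$ with $m$ cells.

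Duality methods use a viscosity that is constant in space. They include the augmented Lagrangian method [20], FISTA\* [23], and the semi-exact iteration of Bouchut and Maltese [5], in which the momentum equation holds at each step. The best bound for them is $O(\varepsilon^{-1/2})$ solves, that is, an error $O(1/k)$ after $k$ solves. Interior point methods [4, 18, 24] need $m^{1/2}$ solves up to a logarithm. Replacing $m$ by the number of unknowns, as in [13], gains nothing here. Newton methods [2, 21] are fast near the solution, but I know of no better global bound for them. Bounds of order $m^{1/3}$ exist for related regression problems [6, 7, 9], with powers of the inverse accuracy that cancel the gain when the accuracy is tied to the mesh. For a plane flow and $\varepsilon=h^2$, both the duality bound and the interior point bound are $h^{-1}$.

It is observed in [5, Remark 2.5 and Section 3] that the flowing zones and the plugs call for different iterative viscosities. A Newton correction with a truncated Hessian is proposed there, without a convergence proof. We show that a local viscosity does reduce the number of solves, when the truncation depends on the distance from the stress to the yield surface. Theorem 2.1 gives $(m/\varepsilon)^{1/5}$ solves, up to logarithms, for $m^{-3/2}\le\varepsilon\le m^{-2/3}$. This improves both earlier bounds inside that range and meets them at its ends.

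We then prove two lower bounds. Theorem 4.1 shows that the exponent $1/5$ is optimal for deterministic methods in the abstract setting where $D$ is an arbitrary operator, known only through linear solves. Theorem 4.3 concerns actual plane flows with smooth forces. It shows that the exponent in the $1/k$ rate of the three duality methods cannot be improved uniformly over bounded initial stresses.

Several ingredients come from elsewhere. Perturbing a central path while controlling the total added weight is due to Mądry [15], and high powers of the step were used for this purpose in [1, 11]. These works concern flows in graphs. The extra viscosity on the velocity increments is a proximal term as in [19], and it also appears in [5]. The inner iteration is an accelerated proximal point method [10, 16], used with Newton steps as in [6] and with an amortized count as in [12]. The new point is that the extra viscosity makes the costs of the yield constraint and of the fast-moving cells add, instead of multiply (Lemma 3.1 and Proposition 3.3).

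## 2. Semi-exact method with local viscosity

### 2.1. Discrete problem and main result

Let $M_h$ be the space of $\mathcal S_N$-valued functions that are constant on each cell $K$ of a simplicial mesh. Let $V_h$ be any subspace of the continuous piecewise affine vector fields vanishing on $\partial\Omega$. The whole space gives the P1/P0 scheme of [5]. The discretely divergence-free P1-iso-P2 fields give its incompressible scheme. We set
$$m=1/\min_K|K|,$$
and assume $m\ge2$. On a quasi-uniform mesh, $m$ is comparable to the number of cells and to $h^{-N}$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm, $\|\cdot\|_1$ for the $L^1$ norm, and $A[v]$ for the value of a quadratic form $A$ at $v$. In Sections 2 and 3, $c$ and $C$ are positive absolute constants.

A pair $(u,\sigma)\in V_h\times M_h$ is *semi-exact* if
$$\alpha\langle u,v\rangle+\langle\sigma,Dv\rangle=\langle f,v\rangle\qquad\forall v\in V_h.$$
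Its primal-dual gap is
$$pdg(u,\sigma)=\int_\Omega F(Du)+F^*(\sigma)-\sigma:Du,\qquad F^*(\sigma)=\tfrac12(|\sigma|-1)_+^2 .$$
By [5, (2.73)], the discrete solution $\widehat u$ satisfies
$$\alpha\|u-\widehat u\|^2+\|Du-D\widehat u\|^2\le2\,pdg(u,\sigma). \tag{2.1}$$

A *linear solve* takes a linear form $L$ and a piecewise constant field $A$ of symmetric positive definite operators on $\mathcal S_N$. It returns the $w\in V_h$ such that $\alpha\langle w,v\rangle+\langle A\,Dw,Dv\rangle=L(v)$ for all $v\in V_h$. Convex problems posed on a single cell and one-dimensional line searches are assumed to be solved exactly, and are not counted.

Let $u_0$ be the Newtonian solution, given by $A=\mathrm{Id}$ and $L=f$. Set
$$\mu_0=1+\|Du_0\|_1,\qquad \ell=\lceil4\log_2(m\mu_0)\rceil .$$
The number $\mu_0$ is bounded independently of $h$ and $\alpha$.

**Theorem 2.1** (Number of linear solves). *Let $F$ be given by* (1.2), *$\alpha\ge0$ and $m^{-3/2}\le\varepsilon\le m^{-2/3}$. Algorithm 1 below, with the inner iteration of Section 3, returns a semi-exact pair with $pdg\le65\,\varepsilon$ after at most*
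$$C\,\ell^{8}\,(m/\varepsilon)^{1/5}$$
*linear solves.*

**Remark 2.2.** The stopping criterion [5, (2.74)] asks for $\varepsilon\sim h^2/(1+\alpha)$. On quasi-uniform meshes the bounds are then the following, up to logarithms.

| | FISTA\* | interior point | Theorem 2.1 |
|---|---|---|---|
| $N=2$, $\alpha$ bounded | $h^{-1}$ | $h^{-1}$ | $h^{-4/5}$ |
| $N=3$, $\alpha\sim1/h$ | $h^{-3/2}$ | $h^{-3/2}$ | $h^{-6/5}$ |

The cases $N=2$, $\alpha\sim1/h$ and $N=3$, $\alpha$ bounded lie at the ends of the range, where there is no gain.

### 2.2. The algorithm

We use the parameters
$$\Lambda=\varepsilon^{-3/5}m^{-2/5},\qquad t=\varepsilon^{4/5}m^{6/5},\qquad r=5\cdot10^4\,\ell\Lambda,\qquad \mu_n=(1-1/r)^n\mu_0 .$$
Then $1\le\Lambda\le m^{1/2}$, $t\ge1$, $t\Lambda^3\varepsilon=1$, and
$$\Lambda\sqrt t=\frac m{\Lambda t}=(m/\varepsilon)^{1/5}. \tag{2.2}$$
Let $n_*$ be the first index with $\mu_{n_*}\le\varepsilon$. We have $n_*\le r\ell$. For $\mu=\mu_n$ with $n\le n_*$,
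$$\mu\ge\varepsilon/2,\qquad t\Lambda^2\mu r\ge1,\qquad 4^{\ell-1}\ge\max(4\Lambda^2,\,2\Lambda/\mu). \tag{2.3}$$

The plastic stress $\lambda$ lies in the unit ball of $\mathcal S_N$, whose convex indicator function we denote by $I$. We keep this constraint exact, and add the barrier of a slightly larger ball,
$$B(\lambda)=-\log s(\lambda),\qquad s(\lambda)=(1+1/\Lambda)^2-|\lambda|^2 .$$
Since $B'=2\lambda/s$ and $B''=2\,\mathrm{Id}/s+B'\otimes B'$, we have for $|\lambda|\le1$
$$\tfrac12\mathrm{Id}\le B''\le2\Lambda^2\mathrm{Id},\qquad B'\otimes B'\le B''. \tag{2.4}$$

At step $n$ we know $u_n$, $\lambda_n$ and a piecewise constant perturbation of the barrier,
$$G_n(\lambda)=B(\lambda)+\tfrac12w_n|\lambda|^2+b_n:\lambda,\qquad w_n\ge0 .$$
On each cell we define
$$\mathcal N=B''(\lambda_n),\quad \rho(\lambda)=\mathcal N[\lambda-\lambda_n]^{1/2},\quad \Pi(\lambda)=\frac{(4\rho(\lambda))^{2\ell}}{2\ell},\quad \psi=G_n+\Pi .$$
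Set $a(u,v)=\alpha\langle u,v\rangle+r\langle Du,Dv\rangle$. For $\lambda\in M_h$, let $U(\lambda)\in V_h$ solve
$$a(U(\lambda),v)+\langle\lambda,Dv\rangle=L(v):=\langle f,v\rangle+(r-1)\langle Du_n,Dv\rangle\qquad\forall v\in V_h. \tag{2.5}$$
With $\mu=\mu_{n+1}$, the functional to be minimized at this step is
$$\varphi(\lambda)=\frac1{2\mu}a[U(\lambda)]+\int_\Omega(\psi+I)(\lambda). \tag{2.6}$$
Its subdifferential is $\partial\varphi(\lambda)=-DU(\lambda)/\mu+\psi'(\lambda)+\partial I(\lambda)$.

**Algorithm 1** (SELV / Semi-Exact method with Local Viscosity).

(SELV.0) Set $n=0$, $u_{-1}=u_0$, $\lambda_0=0$, $b_0=Du_0/\mu_0$, $w_0=|b_0|$.

(SELV.1) Find $\lambda_{n+1}$ and $e\in\partial\varphi(\lambda_{n+1})$ with $\|e\|_1\le r^{-2}$. Set $u_{n+1}=U(\lambda_{n+1})$.

(SELV.2) With $\xi=\Pi'(\lambda_{n+1})-e$, set $w_{n+1}=w_n+|\xi|$ and $b_{n+1}=b_n+\xi-|\xi|\lambda_{n+1}$.

(SELV.3) Increase $n$ by one. If $n<n_*$, go to (SELV.1).

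(SELV.4) Return $u_n$ and $\sigma_n=Du_n+\lambda_n+(r-1)D(u_n-u_{n-1})$.

By (2.5) and the choice of $u_0$, the pair $(u_n,\sigma_n)$ is semi-exact for every $n$. Step (SELV.2) absorbs the penalty and the residual into $G_{n+1}$. Thus for every $n$,
$$Du_n\in\mu_nG_n'(\lambda_n)+\partial I(\lambda_n),\qquad |b_n|\le2w_n. \tag{2.7}$$

We record two more estimates. The barrier is self-concordant [18], so
$$\tfrac14\mathcal N\le B''(\lambda)\le4\mathcal N\qquad\text{if }\rho(\lambda)\le\tfrac12. \tag{2.8}$$
Also $\Pi'=16(4\rho)^{2\ell-2}\mathcal N(\lambda-\lambda_n)$ and
$$16(4\rho)^{2\ell-2}\mathcal N\le\Pi''\le32\ell(4\rho)^{2\ell-2}\mathcal N. \tag{2.9}$$
Hence $\psi''\ge\frac14\mathcal N+w_n\mathrm{Id}$ on the whole unit ball. In particular $\varphi$ is $\frac14$-strongly convex for the norm $\|\lambda\|_{\mathcal N}^2=\int_\Omega\mathcal N[\lambda]$.

### 2.3. Stability and convergence

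Let $\Gamma_n=\varphi(\lambda_n)-\min\varphi$, where $\varphi$ is the functional of step $n$.

**Proposition 2.3** (Outer iteration). *For any admissible choices in* (SELV.1),
$$\sum_{n<n_*}\Gamma_n\le1/\Lambda,\qquad pdg(u_{n_*},\sigma_{n_*})\le65\,\varepsilon .$$

**Proof.** We prove along the way, by induction, that $\|w_n\|_1\le2$. Note that $\|w_0\|_1\le1$. Set
$$d_n=u_n-u_{n-1},\qquad \Delta=\lambda_{n+1}-\lambda_n,\qquad p=U(\lambda_n)-u_n,\qquad q=d_{n+1}-p .$$
By (2.5) and the semi-exactness of $(u_n,\sigma_n)$, we have $a(p,v)=(r-1)\langle Dd_n,Dv\rangle$ and $a(q,v)=-\langle\Delta,Dv\rangle$. Therefore
$$a[d_{n+1}]+a[q]+2\langle\Delta,Dd_{n+1}\rangle=a[p]\le(1-1/r)^2a[d_n]. \tag{2.10}$$

Since $\Pi'(\lambda_n)=0$, (2.7) and (SELV.1) give subgradients $\chi$, $\chi^+$ of $\psi+I$ at $\lambda_n$, $\lambda_{n+1}$ such that
$$Du_n/\mu=\chi+G_n'(\lambda_n)/(r-1),\qquad Du_{n+1}/\mu=\chi^+-e .$$
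Let $E=\langle\chi^+-\chi,\Delta\rangle$ and $\rho=\rho(\lambda_{n+1})$. By monotonicity,
$$E\ge\int_\Omega\tfrac14\rho^2+w_n|\Delta|^2,\qquad E\ge\int_\Omega(4\rho)^{2\ell}. \tag{2.11}$$
From (2.4), (2.7) and the Cauchy–Schwarz inequality,
$$|\langle G_n'(\lambda_n),\Delta\rangle|\le\int_\Omega\rho+3w_n|\Delta|\le5\sqrt E .$$
It follows that
$$\langle\Delta,Dd_{n+1}\rangle/\mu\ge E-10\sqrt E/r-2/r^2\ge E/2-52/r^2 .$$
With $X_n=a[d_n]/\mu_n$ and $Y_n=a[q]/\mu+E$, inequality (2.10) becomes
$$X_{n+1}+Y_n\le(1-1/r)X_n+104/r^2 .$$
As $X_0=0$ and $n_*\le r\ell$, we obtain
$$X_{n+1}\le104/r,\qquad \sum_{i\le n}Y_i\le104\,\ell/r. \tag{2.12}$$

Next, (2.4) gives $|\Pi'|\le6\Lambda(4\rho)^{2\ell-1}\le6\Lambda\big(16\rho^2+(4\rho)^{2\ell}\big)$. By (2.11), $\|\xi\|_1\le390\Lambda Y_n+r^{-2}$. Summing, and using (2.12) and the value of $r$, we get $\|w_{n+1}\|_1\le2$. This closes the induction.

The element $g=\chi-DU(\lambda_n)/\mu$ belongs to $\partial\varphi(\lambda_n)$ and satisfies $\langle e-g,\Delta\rangle=Y_n$. Thus $\varphi(\lambda_n)-\varphi(\lambda_{n+1})\le Y_n+2/r^2$. Also $\varphi(\lambda_{n+1})-\min\varphi\le2\|e\|_1$. Hence $\Gamma_n\le Y_n+4/r^2$, and $\sum\Gamma_n\le108\,\ell/r\le1/\Lambda$.

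Finally take $n=n_*$ and $\zeta=(r-1)Dd_n$. Since $F^*(\sigma_n)\le\frac12|Du_n+\zeta|^2$,
$$pdg(u_n,\sigma_n)\le\tfrac12\|\zeta\|^2+\int_\Omega|Du_n|-\lambda_n:Du_n .$$
The first term is at most $52\mu_n$ by (2.12). The function $\gamma\mapsto|\gamma|-\lambda_n:\gamma$ is sublinear. It vanishes on $\partial I(\lambda_n)$, is at most $1$ at $B'(\lambda_n)$, and is at most $6w_n$ at $w_n\lambda_n+b_n$. By (2.7), the second term is at most $13\mu_n$. ∎

## 3. Resolution of one step by Newton-like corrections

We fix $n<n_*$ and write $\mu=\mu_{n+1}$, $w=w_n$. For $y\in M_h$ and $\tau\ge t$, set
$$\psi_\tau(\lambda)=\psi(\lambda)+\tfrac\tau2\mathcal N[\lambda-y],\qquad \varphi_\tau(\lambda)=\varphi(\lambda)+\tfrac\tau2\|\lambda-y\|_{\mathcal N}^2 .$$
The inner tolerance is $\varepsilon_0=(m\mu_0)^{-C_0}$, with $C_0$ a large absolute constant.

### 3.1. The local viscosity

On a given cell, define
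$$W_\tau(\gamma)=\tfrac r2|\gamma|^2+\max_{|\lambda|\le1}\big(\gamma:\lambda-\mu\psi_\tau(\lambda)\big).$$
The maximizer $\lambda=\lambda(\gamma)$ is Lipschitz in $\gamma$ with constant $2/\mu$, and $W_\tau'=r\gamma+\lambda$. There is a multiplier $\kappa\ge0$, vanishing when $|\lambda|<1$, such that
$$\gamma/\mu=\psi_\tau'(\lambda)+\kappa\lambda. \tag{3.1}$$
Our viscosity is
$$A(\gamma)=r\,\mathrm{Id}+(\mu H)^{-1},\qquad H=\theta\mathcal N+(w+\kappa)\mathrm{Id},\qquad \theta=\tau+(4\rho(\lambda))^{2\ell-2}. \tag{3.2}$$
It plays the role of the truncated Hessian in [5, (3.5)]. The truncation level $(\mu\tau\mathcal N)^{-1}$ now depends on the distance from $\lambda_n$ to the yield surface.

**Lemma 3.1** (Stability of the viscosity). *If $A(\gamma)[v]\le c\mu\tau/\ell^2$, then*
$$\frac c\ell A(\gamma)[v]\le W_\tau(\gamma+v)-W_\tau(\gamma)-W_\tau'(\gamma):v\le A(\gamma)[v].$$

**Proof.** Let $\widetilde H=\psi_\tau''(\lambda)+\kappa\,\mathrm{Id}$. We have $B''\le4\theta\mathcal N$, by (2.8) when $\rho\le\frac12$ and by (2.3), (2.4) otherwise. With (2.9) this gives
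$$\theta\mathcal N\le\widetilde H-(w+\kappa)\mathrm{Id}\le C\ell\,\theta\mathcal N. \tag{3.3}$$
If $|\lambda|=1$ and $\rho\le\frac12$, then $s(\lambda)\le3/\Lambda$, and (2.8) gives
$$\mathcal N\ge\tfrac16\Lambda\,\mathrm{Id}+\tfrac19\Lambda^2\lambda\otimes\lambda. \tag{3.4}$$

The values of $\gamma$ for which $|\lambda|=1$ and $\kappa=0$ form a smooth image of the sphere, hence a null set. Outside it we differentiate (3.1) in a direction $v$:
$$v/\mu=\widetilde H\dot\lambda+\dot\kappa\lambda,$$
where $\dot\kappa=0$ if $|\lambda|<1$, and $\lambda:\dot\lambda=0$ if $\kappa>0$. With $v'=v-\mu\dot\kappa\lambda$ we get
$$W_\tau''[v]-r|v|^2=v:\dot\lambda=\mu\widetilde H[\dot\lambda]=\mu^{-1}\widetilde H^{-1}[v']. \tag{3.5}$$

*Step 1: we show that $(c/\ell)A\le W_\tau''\le A$.* By the Cauchy–Schwarz inequality, (3.5) gives $v:\dot\lambda\le\mu^{-1}\widetilde H^{-1}[v]$. This is the upper bound. For the lower bound, by (3.3) it suffices to prove
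$$H^{-1}[v]\le C\big(\mu r|v|^2+H^{-1}[v']\big).$$
This is clear if $|\lambda|<1$. If $\rho>\frac12$, then $H\ge\mu^{-1}\mathrm{Id}$ by (2.3), and it holds again.

In the remaining case put $\beta=\theta\Lambda^2+w+\kappa$. Then $\frac19\beta\,\lambda\otimes\lambda\le H\le2\beta\,\mathrm{Id}$ by (3.4), and $1/\beta\le\mu r$ by (2.3). Since $v-v'$ is parallel to $\lambda$,
$$H^{-1}[v-v']\le9|v-v'|^2/\beta\le18\mu r|v|^2+36H^{-1}[v'],$$
which gives the claim.

*Step 2: we show that $\pm\dot A\le C\ell\omega A$, where $\omega^2=A[v]/(\mu\tau)$.* By (3.5) and Step 1, $\mathcal N[\dot\lambda]\le\omega^2$. Therefore $|\dot\theta|\le8\ell\theta\omega$. By (2.3),
$$|v|/\mu\le\omega\,(\tau/(\mu r))^{1/2}\le\omega\tau\Lambda .$$
When $\kappa>0$ we have
$$\dot\kappa=\lambda:v/\mu-\lambda:\big(\widetilde H-(w+\kappa)\mathrm{Id}\big)\dot\lambda ,$$
so $|\dot\kappa|\le C\ell\theta\Lambda\omega$ by (3.3) and (2.4). Now
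$$\dot A=-\mu^{-1}H^{-1}(\dot\theta\mathcal N+\dot\kappa\,\mathrm{Id})H^{-1}.$$
The term in $\dot\theta$ obeys the claimed bound. So does the term in $\dot\kappa$ when $\rho\le\frac12$, because $\theta\Lambda\,\mathrm{Id}\le6H$ by (3.4). When $\rho>\frac12$, that term has norm at most $C\ell\omega\Lambda/(\mu\theta)\le C\ell\omega$ by (2.3), and $A\ge\mathrm{Id}$.

*Step 3.* The map $A$ is locally Lipschitz, so the bound of Step 2 can be integrated along every segment. The function $j(s)=A(\gamma+sv)[v]$ satisfies $|j'|\le C\ell(\mu\tau)^{-1/2}j^{3/2}$. Under the hypothesis, with $c$ small, this gives $j\le2j(0)$ on $[0,1]$. Step 2 then gives $\frac12A(\gamma)\le A(\gamma+sv)\le2A(\gamma)$. We conclude by Step 1 and Taylor's formula. ∎

### 3.2. Computation of a proximal point

**Lemma 3.2.** *Let $\widehat\lambda_\tau$ be the minimizer of $\varphi_\tau$. One can compute $\lambda$ and $e\in\partial\varphi_t(\lambda)$ with $\|e\|\le\varepsilon_0$ in at most*
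$$C\ell^5\big(1+m\|\widehat\lambda_t-y\|_{\mathcal N}^2\big)$$
*linear solves.*

**Proof.** Let $P_\tau(u)=\frac\alpha2\|u\|^2+\int_\Omega W_\tau(Du)-L(u)$, and let $\widehat u_\tau$ be its minimizer. We call $P_\tau(u)-\min P_\tau$ the *excess* of $u$. With $\Psi=\mu\psi_\tau+I$, equation (2.5) gives
$$P_\tau(u)+\mu\varphi_\tau(\lambda)=\tfrac12a[u-U(\lambda)]+\int_\Omega\Psi(\lambda)+\Psi^*(Du)-\lambda:Du, \tag{3.6}$$
and $P_\tau'(u)v=a\big(u-U(\lambda(Du)),v\big)$. Hence $\widehat\lambda_\tau=\lambda(D\widehat u_\tau)$ and $\widehat u_\tau=U(\widehat\lambda_\tau)$. In the norm of $a$, the functional $P_\tau$ is $1$-strongly convex and its gradient is $(1+2/\mu)$-Lipschitz.

For fixed $\tau$ we iterate as follows. We solve
$$\alpha\langle d,v\rangle+\langle A(Du)Dd,Dv\rangle=-P_\tau'(u)v\qquad\forall v\in V_h,$$
and minimize $P_\tau$ on the line $u+\mathbb Rd$. We stop when $\lambda=\lambda(Du)$ satisfies $a[u-U(\lambda)]\le\mu^2\varepsilon_0^2$. This test costs one more solve. At that point $e=D(u-U(\lambda))/\mu$ belongs to $\partial\varphi_\tau(\lambda)$, with $\|e\|\le\varepsilon_0$, and $a[u-\widehat u_\tau]\le\mu^2\varepsilon_0^2$. The test holds as soon as the excess is below $(m\mu_0)^{-C}$.

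Put $\|v\|_u^2=\alpha\|v\|^2+\int_\Omega A(Du)[Dv]$ and $R^2=c\mu\tau/(m\ell^2)$. On each cell $A(Du)[Dv]\le m\|v\|_u^2$. Lemma 3.1 therefore gives
$$\frac c\ell\|v\|_u^2\le P_\tau(u+v)-P_\tau(u)-P_\tau'(u)v\le\|v\|_u^2\qquad\text{if }\|v\|_u\le R .$$
There are two cases.

- If $\|d\|_u>cR/\ell$, a step of length $cR/(2\ell)$ lowers the excess by at least $c^2R^2/(4\ell^2)$.
- Otherwise $\widehat u_\tau$ lies in the ball of radius $R$ around $u$, and the excess is at most $\ell\|d\|_u^2/(4c)$. The step $d/2$ lowers it by at least $\|d\|_u^2/4$, hence multiplies it by at most $1-c/\ell$.

For $\tau\le m^C$, the number of iterations is thus at most
$$C\ell^4\Big(1+\frac m{\mu\tau}\times\text{initial excess}\Big). \tag{3.7}$$

We apply this successively for $\tau=2^it$, with $i$ decreasing from $\lceil\log_2(m/\varepsilon)\rceil$ to $0$. The first stage starts from $U(0)$, whose excess is at most $\frac12\le\mu\tau/m$. Each later stage starts from the result of the preceding one.

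To bound its initial excess, note that $D\widehat u_{2\tau}-\mu\tau\mathcal N(\widehat\lambda_{2\tau}-y)\in\partial\Psi(\widehat\lambda_{2\tau})$, and that $\Psi$ is $\mu\tau$-strongly convex for $\mathcal N$. By (3.6), the excess of $\widehat u_{2\tau}$ for $P_\tau$ is at most $\frac12\mu\tau\|\widehat\lambda_{2\tau}-y\|_{\mathcal N}^2$. Moreover $\|\widehat\lambda_\tau-y\|_{\mathcal N}$ is nonincreasing in $\tau$. By the Lipschitz bound on $P_\tau'$, the initial excess is at most
$$\mu\tau\|\widehat\lambda_t-y\|_{\mathcal N}^2+(1+2/\mu)\mu^2\varepsilon_0^2 .$$
The last term is at most $\mu\tau/m$. Summing (3.7) over the $O(\ell)$ stages gives the result. ∎

### 3.3. Acceleration

**Proposition 3.3.** *Step* (SELV.1) *can be performed with at most $C\ell^6\sqrt t+C\ell^5m\Gamma_n/t$ linear solves.*

**Proof.** Set $q=1/(2\sqrt t)$ and $\lambda^0=z^0=\lambda_n$. For $j=0,1,\dots$ put
$$y^j=\frac{\lambda^j+qz^j}{1+q},$$
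compute $(\lambda^{j+1},e^j)$ by Lemma 3.2 with $y=y^j$, and set
$$g^j=t(y^j-\lambda^{j+1}),\qquad z^{j+1}=(1-q)z^j+q\lambda^{j+1}-4qg^j .$$
Then $e^j+\mathcal Ng^j\in\partial\varphi(\lambda^{j+1})$. For $|\lambda|\le1$ this implies
$$\varphi(\lambda)\ge\varphi(\lambda^{j+1})+\langle g^j,\lambda-\lambda^{j+1}\rangle_{\mathcal N}+\tfrac18\|\lambda-\lambda^{j+1}\|_{\mathcal N}^2-2\varepsilon_0. \tag{3.8}$$

Let $\lambda^*$ minimize $\varphi$, and set $\Phi_j=\varphi(\lambda^j)-\varphi(\lambda^*)+\frac18\|z^j-\lambda^*\|_{\mathcal N}^2$. By convexity of the squared norm,
$$\begin{aligned}\tfrac18\|z^{j+1}-\lambda^*\|_{\mathcal N}^2\le{}&\tfrac{1-q}8\|z^j-\lambda^*\|_{\mathcal N}^2+\tfrac q8\|\lambda^{j+1}-\lambda^*\|_{\mathcal N}^2\\&-q\langle g^j,(1-q)z^j+q\lambda^{j+1}-\lambda^*\rangle_{\mathcal N}+2q^2\|g^j\|_{\mathcal N}^2 .\end{aligned}$$
Add (3.8) at $\lambda^j$ and at $\lambda^*$, with weights $1-q$ and $q$. The scalar products sum to $-(1-q^2)\|g^j\|_{\mathcal N}^2/t$. Therefore
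$$\Phi_{j+1}+\tfrac t4\|y^j-\lambda^{j+1}\|_{\mathcal N}^2\le(1-q)\Phi_j+2\varepsilon_0. \tag{3.9}$$

We have $\Phi_0\le2\Gamma_n$. Also $\Gamma_n\le1$ by Proposition 2.3, since the exact minimizer is an admissible choice in (SELV.1). After $J=\lceil C\ell\sqrt t\rceil$ iterations, (3.9) gives $\|g^{J-1}\|_{\mathcal N}^2\le C\varepsilon_0t^{3/2}$. For $C_0$ large, the subgradient $e^{J-1}+\mathcal Ng^{J-1}$ then has norm at most $r^{-2}$, as required.

By strong convexity, the exact proximal point of $y^j$ is within $(2\varepsilon_0/t)^{1/2}$ of $\lambda^{j+1}$. Summing (3.9) gives
$$\sum_{j<J}\|y^j-\lambda^{j+1}\|_{\mathcal N}^2\le8(\Gamma_n+J\varepsilon_0)/t .$$
By Lemma 3.2, the total cost is at most $C\ell^5(J+m\Gamma_n/t)$. ∎

**Proof of Theorem 2.1.** There are $n_*\le C\ell^2\Lambda$ steps. By Propositions 2.3 and 3.3, the final gap is at most $65\varepsilon$ and the number of solves is at most
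$$C\ell^8\Lambda\sqrt t+C\ell^5\frac m{\Lambda t}.$$
We conclude by (2.2). ∎

## 4. Lower bounds

### 4.1. Optimality in the abstract setting

The proof of Theorem 2.1 uses only that $D:V_h\to M_h$ is linear and injective, as in the abstract framework of [5, Appendix A]. We show that at this level of generality it cannot be improved beyond logarithms.

Take $m$ cells of measure $1/m$, $\alpha=0$, and a force $\langle f,v\rangle=\langle\sigma^f,Dv\rangle$ with $\sigma^f$ known. Let $\mathcal G=DV_h$ be an arbitrary subspace of $M_h$. The strain rate $\widehat\gamma$ minimizes
$$J(\gamma)=\int_\Omega F(\gamma)-\sigma^f:\gamma$$
on $\mathcal G$. A linear solve takes a viscosity $A$ and $\tau\in M_h$, and returns the $\gamma\in\mathcal G$ such that $A\gamma-\tau\perp\mathcal G$. A *black-box method* has no other access to $\mathcal G$, but may compute freely between solves. Algorithm 1 is such a method.

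**Theorem 4.1** (Optimality of the exponent). *There is $c>0$ with the following property. If $m^{1/3}\le k\le10^{-3}m^{1/2}$, there is $\sigma^f$ with $|\sigma^f|\le5$ such that every deterministic black-box method using $k$ solves returns, for some subspace $\mathcal G$, a field $\gamma$ with*
$$\|\gamma-\widehat\gamma\|^2\ge c\,m/k^5 .$$

By (2.1), the same lower bound holds for the gap. The subspace is not claimed to come from a finite element space. The proof constructs the answers adversarially, in the manner of [17]. It uses the following result of Cohen et al. [8, Lemma 1].

**Lemma 4.2.** *Let $\mathcal U\subset\mathbb R^p$ have dimension $d$, and let $\beta>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $d/\beta$ of them different from $1$, such that all diagonal entries of the orthogonal projection onto $W\mathcal U$ are at most $\beta$.*

**Proof of Theorem 4.1.** We take $\sigma^f$ and the elements of $\mathcal G$ proportional to one fixed unit matrix. Fields then become vectors of $\mathbb R^m$, and $A$ becomes a positive diagonal matrix. In this proof $\cdot$ and $|\cdot|$ are the Euclidean product and norm. Put
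$$n=\Big\lfloor\Big(\frac m{10^6k^2}\Big)^2\Big\rfloor\ge1,\qquad x_0=\frac{125k}m,\qquad s_0=nx_0\le\frac12,\qquad \sigma^f=(1+7s_0)\mathbf 1 .$$

We maintain orthogonal subspaces $X,Y$ such that all past answers are correct whenever $X\subset\mathcal G\subset Y^\perp$. We also maintain vectors $x,s$ such that, with $q=\sigma^f-\mathbf 1+s$,
$$x\perp Y,\qquad q\perp X,\qquad x\cdot q=I_0:=1000\,ks_0. \tag{4.1}$$
Initially $X=Y=\{0\}$, $x=x_0\mathbf 1$ and $s=s_0\mathbf 1$. After $j$ solves, $X$ and $Y$ will have dimension at most $j$, and
$$x=x_0\mathbf 1+\mathbf 1_{S_1}-T_1,\qquad s=s_0\mathbf 1+\mathbf 1_{S_2}-T_2 .$$
Here $S_1$ and $S_2$ are disjoint and, with $n_1=1$, $n_2=n$,
$$\#S_i=jn_i,\qquad |T_i|^2\le256\,jkn_i^2/m,\qquad |T_i|_\infty\le n_ix_0. \tag{4.2}$$
Let $(A,\tau)$ be the next query, with $j<k$.

*Step 1: update of $x$ and $s$.* Discard the cells of $S_1\cup S_2$, and those where some $T_i$ exceeds $64kn_i/m$ in absolute value. By (4.2), at least $m/2$ cells remain. Split them into sets $C_1,C_2$ of at least $m/5$ cells each, so that $\min_{C_1}A\ge\max_{C_2}A$.

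Let $\mathcal V$ be the span of $A^{1/2}X$, $A^{-1/2}Y$, $A^{-1/2}\tau$, $A^{1/2}x$ and $A^{-1/2}q$. Its dimension is at most $3k$. Apply Lemma 4.2 with $\beta=60k/m$ to the restriction of $A^{1/2}\mathcal V$ to $C_1$, and to the restriction of $A^{-1/2}\mathcal V$ to $C_2$. We get weights $W_i$ and projections $P_i$, all of whose entries are at most $\beta$ in absolute value.

At least $m/10$ cells of $C_i$ have weight $1$ and carry an entry of $P_iW_iT_i$ of size at most $(20/m)^{1/2}|T_i|$. Choose a set $S_i'$ of $n_i$ such cells, and put
$$T_i'=W_iP_i\mathbf 1_{S_i'},\qquad a_i=\mathbf 1_{S_i'}-T_i'=W_i(\mathrm{Id}-P_i)\mathbf 1_{S_i'} ,$$
extended by zero outside $C_i$. We add $a_1$ to $x$ and $a_2$ to $s$. We have
$$|T_i'|_\infty\le n_i\beta,\qquad |T_i'|^2\le n_i^2\beta,\qquad |T_i\cdot T_i'|\le n_i(20/m)^{1/2}|T_i| ,$$
so (4.2) holds for $j+1$.

The vectors $\tilde a_1=A^{1/2}a_1$ and $\tilde a_2=A^{-1/2}a_2$ are orthogonal to $\mathcal V$ and to each other. Since $n_i\beta\le\frac12$, the choice of $C_1,C_2$ and of $n$ gives
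$$|\tilde a_1||\tilde a_2|\ge|a_1||a_2|\ge\sqrt n/4\ge2I_0. \tag{4.3}$$

*Step 2: the answer.* Let $Z$ be the orthogonal complement of $A^{1/2}X\oplus A^{-1/2}Y$. Let $z,p_1,p_2$ be the projections onto $Z$ of $A^{-1/2}\tau$, $A^{1/2}x$, $A^{-1/2}q$, taken before the update. Then $p_1\cdot p_2=I_0$. Set $p_i^+=p_i+\tilde a_i$. By (4.3), for all real $c_1,c_2$,
$$|c_1p_1-c_2p_2|^2=|c_1p_1+c_2p_2|^2-4c_1c_2I_0\le|c_1p_1^++c_2p_2^+|^2 .$$
Thus $c_1p_1^++c_2p_2^+\mapsto z\cdot(c_1p_1-c_2p_2)$ is a linear form of norm at most $|z|$. Since $\dim Z\ge3$, it is represented by some $\nu\in Z$ with $|\nu|=|z|$. The vectors $z_\pm=(z\pm\nu)/2$ satisfy
$$z_++z_-=z,\qquad z_+\perp z_-,\qquad z_+\perp p_2^+,\qquad z_-\perp p_1^+ .$$
We add $A^{-1/2}z_+$ to $X$ and $A^{1/2}z_-$ to $Y$. The new spaces are orthogonal, and (4.1) holds for the updated vectors. Moreover $\tau\in AX+Y$. We answer with the $\gamma\in X$ such that $\tau-A\gamma\in Y$.

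*Step 3: two consistent problems.* After $k$ solves, both $\mathcal G=X$ and $\mathcal G=X+\mathbb Rx$ agree with all the answers. By (4.2), the stress $\mathbf 1-s$ has entries in $[-1,1]$. It differs from $\sigma^f$ by $q\perp X$. Hence $\widehat\gamma=0$ for the first space.

For the second space, (4.2) gives $x\ge0$, $|x|^2\le3k$ and $x\cdot s\le504\,ks_0$. Thus $(\sigma^f-\mathbf 1)\cdot x\ge496\,ks_0$. By homogeneity $\min J=-\frac12\|\widehat\gamma\|^2$. Minimizing $J$ over the positive multiples of $x$ gives
$$\|\widehat\gamma\|^2\ge\frac{(496\,ks_0)^2}{3km}\ge c\,\frac m{k^5}.$$
The method returns the same field for the two spaces, which proves the theorem. ∎

### 4.2. The duality methods on smooth plane problems

We now take $N=2$, a fixed $\alpha\ge0$, and a family of spaces $V_h$ such that
$$\inf_{v_h\in V_h}\|D(v-v_h)\|\le C_vh\qquad\text{for every divergence-free }v\in C_c^\infty(\Omega). \tag{4.4}$$
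On shape-regular meshes this holds for P1, and for the discretely divergence-free fields of an inf-sup stable pair. We consider three methods:

- the semi-exact iteration [5, (2.27), (2.28)], with $\eta_c=1$, a fixed $\overline\eta$, and any $r_k$ allowed by [5, Theorem 2.6], including the adaptive rule SEAR;
- FISTA\*, as in [5, (D.3)–(D.6)] with step $1$;
- the augmented Lagrangian method [5, (D.1), (D.2)] with any fixed parameter, its gap being evaluated with the stress under the divergence in (D.2).

**Theorem 4.3** (Sharpness of the $1/k$ exponent). *Assume* (4.4) *and let $j\ge2$. There are $f\in C_c^\infty(\Omega)$ and $c,\delta_0>0$ with the following property. Whenever $h\le\delta\le\delta_0$, there is $\sigma_0\in M_h$ with $|\sigma_0|\le2$ such that each of the three methods, started from $(0,\sigma_0)$, needs at least $c\,\delta^{-1+2^{-j}}$ iterations to reach $pdg\le\delta^2$.*

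For $\delta=h$ and $j\ge3$, on quasi-uniform meshes, this exceeds the bound of Theorem 2.1 by a power of $1/h$. The proof builds a plug in which each of $j$ successive slip bands takes a square root of the error. Repeated square roots of this kind are known in conic programming [22].

Use polar coordinates $(\varrho,\vartheta)$ in a disc of radius $3R$ contained in $\Omega$, and set
$$E=(e_\varrho\otimes e_\vartheta+e_\vartheta\otimes e_\varrho)/\sqrt2 .$$
Let $\Sigma_1$ be the union of the circles $\varrho=R$ and $\varrho=2R$, and let $p_1=(R,0)$. Let $Q_2=[R,2R]\times[0,\pi]$, let $S_2$ be its side $\vartheta=0$, and set $\Sigma_2=\Sigma_1\cup\partial Q_2$.

For $i\ge2$, let $p_i$ be the midpoint of the side $S_i$ of $Q_i$. Let $S_{i+1}$ be the coordinate segment from $p_i$ to the opposite side. Let $Q_{i+1}$ be the resulting half of $Q_i$ that contains $(2R,\pi)$, and set $\Sigma_{i+1}=\Sigma_i\cup S_{i+1}$. Each $S_{i+1}$ starts at a T-junction on $\Sigma_i$ and ends on the set $\Sigma_*=\{\varrho=2R\}\cup\{\vartheta=\pi\}$.

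**Lemma 4.4.** *There are divergence-free fields $\tau_2,\tau_3,\dots\in C_c^\infty(\Omega,\mathcal S_2)$, vanishing near $\Sigma_*$, and open sets $O_i\supset\Sigma_i$ with the following property. For small $d>0$, the field $T_i=\sum_{l=2}^id^{2^{1-l}}\tau_l$ satisfies*
$$|E+T_i|^2\le1+d\ \text{ on }O_i,\qquad |E+T_i|^2\le1+d-c_id^{2^{1-i}}\ \text{ near }p_i ,$$
*with $c_i>0$ and neighbourhoods independent of $d$. Moreover $\tau_{i+1}$ does not vanish identically on $\Sigma_i$.*

**Proof.** The case $i=1$ is clear. For the induction, shift the polar coordinates to $(s,y)$ so that $S_{i+1}=[0,s_1]\times\{0\}$ and $\Sigma_i=\{s=0\}$ near $p_i$. The Airy function $-\varrho\,a(s)b(y)$ generates a divergence-free stress $\tau$ with $\tau:E=\sqrt2\,a'b'$.

Take $\eta$ small, and $b$ supported in $(-\eta,\eta)$ with $b'(0)>0$. Take $a$ supported in $[-\eta,s_1-\eta]$, equal to $1$ for $|s|\le\eta/2$, with $a'<0$ on $(\eta/2,s_1-\eta)$, and equal to $\exp(-1/(s_1-\eta-s))$ just before $s_1-\eta$. The support of $\tau$ then avoids $\Sigma_*$ and meets $\Sigma_i$ only near $p_i$.

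With $\beta=d^{2^{-i}}$ we have $T_i=O(\beta^2)$ and
$$|E+T_i+\beta\tau|^2=|E+T_i|^2+2\sqrt2\,\beta a'b'+\beta^2|\tau|^2+2\beta\,\tau:T_i .$$
We check the bounds near each point of $\Sigma_{i+1}\cap\operatorname{supp}\tau$.

- Near $p_i$, we have $a'b'\le0$ in a neighbourhood of $\Sigma_{i+1}$. The margin $c_i\beta^2$ absorbs the last two terms if $b$ is scaled down enough.
- Near $[\eta,s_1-2\eta]\times\{0\}$, the second term is at most $-c\beta$ and dominates. This also gives the margin at $p_{i+1}$.
- Near the remaining end, $T_i=0$ and $|\tau|^2\le C|a'|$. The right side is then at most $1$.

We set $\tau_{i+1}=\tau$. On the curve $s=0$ the Airy function is nonzero and compactly supported, so its Hessian cannot vanish all along that curve. ∎

Choose $\chi_0\in C_c^\infty(O_{j+1})$ with values in $[0,1]$ and equal to $1$ near $\Sigma_j$. We take $f=-\operatorname{div}(\chi_0E)$.

**Lemma 4.5.** *For each $i\le j$ there are a neighbourhood $\omega_i\subset\{\chi_0=1\}$ of $\Sigma_i$ and a constant $C$ such that, if $h\le\delta\le1$, every semi-exact pair with $pdg(u,\sigma)\le\delta^2$ satisfies*
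$$\|\sigma-E\|_{L^2(\omega_i)}\le C\delta^{2^{-i}} .$$

**Proof.** By semi-exactness,
$$pdg=\alpha\|u\|^2+\tfrac12\|Du\|^2+\int_\Omega\big(|Du|-\chi_0E:Du\big)+\tfrac12\|(|\sigma|-1)_+\|^2, \tag{4.5}$$
and each term is nonnegative. With (4.4), it follows that for every divergence-free $v\in C_c^\infty(\Omega)$,
$$|\langle\sigma-\chi_0E,Dv\rangle|\le C_v\delta. \tag{4.6}$$

The stream functions $\Psi=g(\varrho)$ and $\Psi=\varrho g(\vartheta)$ satisfy $D\nabla^\perp\Psi=\kappa E$, with $\sqrt2\kappa=\varrho(g'/\varrho)'$ and $\sqrt2\kappa=-(g''+g)/\varrho$ respectively. We choose $g$ so that $\kappa\ge0$ is a narrow bump, positive on the curves added at level $i$. We then test (4.6) with $v=\nabla^\perp(\chi\Psi)$, where $\chi\ge0$ is chosen as follows.

- For $i=1$, take $\chi=1$ and $g$ constant beyond the outer bump.
- For $i=2$, take $\kappa$ $\pi$-periodic in $\vartheta$, so that a periodic $g$ exists. Take $\chi=1$ near the closed annulus, with $\nabla\chi$ supported in $\omega_1$.
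- For $i\ge3$, take $\chi=1$ near $Q_{i-1}$, with $\nabla\chi$ supported in $\omega_{i-1}$.

In the last two cases $\chi$ vanishes outside a small neighbourhood of the stated set. We can thus arrange that $\chi\kappa$ is supported in $\{\chi_0=1\}$. The difference $Dv-\chi\kappa E$ is supported in $\omega_{i-1}$, and vanishes if $i=1$. By (4.6) and induction,
$$\int_\Omega\chi\kappa\,E:(E-\sigma)\le C\delta^{2^{1-i}} .$$
Now use $|\sigma-E|^2=2E:(E-\sigma)+|\sigma|^2-1$ and (4.5). We get $\int_\Omega\chi\kappa|\sigma-E|^2\le C\delta^{2^{1-i}}$, which is the claim near the new curves. ∎

**Proof of Theorem 4.3.** Let $d=M\delta$ and $\sigma'=\chi_0E+T_{j+1}$. For small $d$,
$$|\sigma'|\le\chi_0|E+T_{j+1}|+(1-\chi_0)|T_{j+1}|\le1+d .$$
Let $\sigma_0$ consist of the cell averages of $\sigma'$. Then $(0,\sigma_0)$ is semi-exact, $|\sigma_0|\le1+d$ and $\|\sigma_0-\sigma'\|\le Ch$.

By Lemma 4.4, $\|\sigma'-E\|_{L^2(\omega_j)}\ge c\,d^{2^{-j}}$ for small $d$. Choose $M$ large and then $\delta_0$ small. By Lemma 4.5, every semi-exact pair with gap at most $\delta^2$ then has $\|\sigma-\sigma_0\|\ge c\,\delta^{2^{-j}}$. Appendix A shows that if the $k$-th iterate is such a pair, then $\|\sigma-\sigma_0\|\le Ckd$. The theorem follows. ∎

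## 5. Conclusion

For discrete Bingham flows, a local viscosity brings the number of linear solves down to $(m/\varepsilon)^{1/5}$, up to logarithms, when $m^{-3/2}\le\varepsilon\le m^{-2/3}$. A better exponent would require randomization, or properties of the finite element space that Theorem 4.1 leaves out. The three duality methods of Section 4.2 do not reach this exponent from all initial stresses, even for smooth plane problems.

These results count linear solves and not arithmetic operations. A solve with a new viscosity generally costs more than one with a fixed matrix. The constants in Algorithm 1 are large, and I have not tested it numerically. Herschel–Bulkley laws are not covered, and Theorem 4.3 says nothing about the initialization $\sigma_0=0$.

## Appendix A. Displacement of the stress in the duality methods

Let $(0,\sigma_0)$ be semi-exact with $|\sigma_0|\le1+d$. We use the notation of [5].

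*Semi-exact iteration.* The pair $(0,\sigma_0)$ solves the discrete problem with yield stress $1+d$. Put
$$|(u,\sigma)|_k^2=\|\sigma+(\overline\eta-1)Du\|^2+(r_k-\overline\eta)^2\|Du\|^2 .$$
By [5, (2.46)], one step for that modified problem does not increase $|(u_k,\sigma_k-\sigma_0)|_k$.

Changing the yield stress by $d$ changes the term $r_kS_{r_k-1}$ by at most $d$. The difference $(w,\varsigma)$ between the true step and the modified one therefore satisfies
$$\|\varsigma-\nu Dw\|\le d,\qquad \alpha\|w\|^2+\langle\varsigma,Dw\rangle=0,\qquad \nu=r_k-\overline\eta+1\ge1 .$$
Hence $(\nu+\alpha/\lambda_{max})\|Dw\|\le d$ and $\|\varsigma\|\le2d$. Condition [5, (2.34)] gives $r_{k+1}-\overline\eta\le\nu+\alpha/\lambda_{max}$, so $|(w,\varsigma)|_{k+1}\le Cd$. By induction, $|(u_k,\sigma_k-\sigma_0)|_k\le Ckd$. At the final iterate $\|Du_k\|\le\sqrt2\,\delta$ by (4.5), whence $\|\sigma_k-\sigma_0\|\le Ckd$.

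*FISTA\*.* This is the method of [3] applied to the dual functional
$$\mathcal D(\sigma)=\int_\Omega F^*(\sigma)+\sup_{v\in V_h}\big(\langle f,v\rangle-\langle\sigma,Dv\rangle-\tfrac\alpha2\|v\|^2\big).$$
We have $\mathcal D\ge0$ and $\mathcal D(\sigma_0)\le d^2/2$. The proof of [3, Lemma 4.1] is valid for any comparison point. With the point $\sigma_0$ and $z_k=\sigma_{k-1}+t_{k-1}(\sigma_k-\sigma_{k-1})$, it gives
$$2t_{k-1}^2\big(\mathcal D(\sigma_k)-\mathcal D(\sigma_0)\big)+\|z_k-\sigma_0\|^2\le0 .$$
Thus $\|z_k-\sigma_0\|\le kd$. Since $\sigma_k$ is a convex combination of $\sigma_{k-1}$ and $z_k$, we get $\|\sigma_k-\sigma_0\|\le kd$.

*Augmented Lagrangian.* With parameter $r$, the variable $z_k=\sigma_k+rDu_k$ follows the Douglas–Rachford map, which is nonexpansive [14]. The first step gives $\|\sigma_1-\sigma_0\|\le d$ and $r\|Du_1\|\le2d$. Hence $\|z_{k+1}-z_k\|\le3d$ for all $k$. The equilibrated stress of iterate $k+1$ is $\sigma_{k+1}+z_{k+1}-z_k$, and $\sigma_{k+1}$ is a nonexpansive function of $z_k$. This stress is therefore within $(3k+4)d$ of $\sigma_0$.
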